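\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,framed,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\HH}{\mathbf{H}}\newcommand{\eye}{\mathbf{I}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\LH}{L_{\HH}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\dd}{\mathbf{d}}\newcommand{\bg}{\mathbf{g}}
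\newcommand{\pp}{\mathbf{p}}\newcommand{\qq}{\mathbf{q}}\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}\newcommand{\yy}{\mathbf{y}}\newcommand{\zz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cD}{\mathcal{D}}\newcommand{\cW}{\mathcal{W}}\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Hidden convexity and optimal operation complexity for nonconvex optimization with benign saddles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the cost of optimization under the benign saddle property of Liu and Roosta \cite{LR} depends on the accuracy $\eps$. The property restricts the Hessian only where the gradient is small. We show that it has a global consequence: if the Hessian is positive semidefinite on a connected component of the small-gradient set, then the objective agrees on that entire component with a smooth convex function, although the component may be unbounded and non-convex. This yields an algorithm that finds an $\eps$-stationary point with a positive semidefinite Hessian in $\bigO(\eps^{-1})$ gradient evaluations and Hessian-vector products. The previous bound was $\tilde\bigO(\eps^{-3/2})$ and needed three further assumptions. More generally, if negative curvature of order $\norm{\nabla f}^p$ is allowed away from the saddles, with $0\le p\le2$, the cost is $\eps^{-(2-p/2)-o(1)}$. Lower bounds for randomized algorithms show that all of these exponents are optimal.
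\end{abstract}

\section{Introduction}

We study the cost of reaching an approximate local solution of
\begin{equation}\label{eq:obj}
\min_{\xx\in\real^d} f(\xx),
\end{equation}
where $f$ is smooth, bounded below and non-convex. If the gradient and the Hessian are Lipschitz continuous, Newton-type methods reach $\norm{\nabla f(\xx)}\le\eps$ in $\bigO(\eps^{-3/2})$ iterations \cite{NP,ROW}. Counting the work of their Krylov solvers gives $\tilde\bigO(\eps^{-7/4})$ gradient evaluations and Hessian-vector products, and the exponent $7/4$ is now known to be optimal \cite{Zhou,Zhang}. Any further gain has to come from additional structure in $f$.

In their work on Newton-MR, Liu and Roosta \cite{LR} proposed a weak form of such structure, the \emph{benign saddle property}. At every point where the gradient norm is below a threshold $\iota$, it asks that the smallest Hessian eigenvalue be either at most $-\mu$ or at least $-\vs$, where $\vs<\mu$. The case $\vs=0$ already contains the widely used strict saddle functions \cite{Ge,Jin}. Unlike those, it does not require strong convexity, isolated minimizers, or even the existence of a minimizer. Liu and Roosta use the property to shorten the search for negative curvature by the minimum residual method (MINRES). Together with three assumptions on Krylov subspaces and Hessian spectra, this gives them an operation complexity of $\tilde\bigO(\eps^{-3/2})$ \cite[Corollary 4]{LR}. This leaves open what the property is worth by itself.

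We show that, as far as the dependence on $\eps$ is concerned, the case $\vs=0$ is as good as convexity. This cannot be seen from local convexity alone. A point with a small gradient and a positive semidefinite Hessian lies in a ball of fixed radius on which $f$ is convex. An accelerated method confined to that ball spends about $\eps^{-1/2}$ operations to lower $f$ by about $\eps$, which leads to $\eps^{-3/2}$ again. To do better, one needs convexity inequalities between points at distance of order $1/\eps$. The segment joining such points may cross regions of large gradient, where the property says nothing. Our main observation is that the inequalities hold anyway. The small-gradient set is the preimage of a ball under $\nabla f$, so one can integrate along a segment of gradients in place of a segment of points.

\begin{framed}
\noindent\textbf{Contributions and Main Results (Informal)}
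\begin{enumerate}[label={\bfseries(\arabic*)}]
\item If $\nabla^2f\succeq\zero$ on a connected component of $\{\norm{\nabla f}<\iota\}$, then $f$ agrees there with a smooth convex function on $\real^d$ (Theorem~\ref{thm:convex}).
\item We give algorithms for \eqref{eq:obj} that need no assumption on Krylov subspaces, and need a Lipschitz Hessian only in saddle regions.
\begin{enumerate}[label={\bfseries(2.\roman*)}]
\item Under the benign saddle property, $\bigO(\eps^{-1}+\sqrt\vs\,\eps^{-2})$ operations give $\norm{\nabla f(\xx)}\le\eps$ and $\nabla^2f(\xx)\succeq-\vs\eye$ with high probability (Theorem~\ref{thm:main}). The dimension enters logarithmically, and only in an additive term that does not depend on $\eps$.
\item If $\vs$ is allowed to grow with the gradient norm, at most quadratically, the same bound holds up to a factor $\eps^{-o(1)}$ with $\vs$ evaluated at $\eps$ (Theorem~\ref{thm:profile}). In particular, the exponent $3/2$ corresponds to negative curvature that is proportional to the gradient norm.
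\end{enumerate}
\item No randomized algorithm improves on these rates in $\eps$, apart from the factor $\eps^{-o(1)}$ (Theorems~\ref{thm:quad} and~\ref{thm:lower}).
\end{enumerate}
\end{framed}

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Source & Structure & Upper bound & Lower bound\\
\midrule
\cite{CDHS18,ROW,Zhou,Zhang} & Lipschitz Hessian & $\tilde\bigO(\eps^{-7/4})$ & $\Omega(\eps^{-7/4})$\\
\cite{LR} & benign saddle and \cite[Assumptions 2--5]{LR} & $\tilde\bigO(\eps^{-3/2})$ & ---\\
This paper & benign saddle, $\vs=0$ & $\bigO(\eps^{-1})$ & $\Omega(\eps^{-1})$\\
This paper & benign saddle, constant $\vs$ & $\bigO(\eps^{-1}+\sqrt\vs\eps^{-2})$ & $\Omega(\eps^{-1}+\sqrt\vs\eps^{-2})$\\
This paper & benign saddle, $\vs\propto\norm{\nabla f}^p$, $p\in[0,2]$ & $\eps^{-(2-p/2)-o(1)}$ & $\Omega(\eps^{-(2-p/2)})$\\
\bottomrule
\end{tabular}
\caption{Gradient evaluations and Hessian-vector products, with the other problem constants fixed.}\label{tab}
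\end{table}

Table~\ref{tab} compares these bounds with earlier ones. After fixing notation and reviewing related work, we prove the hidden convexity results in Section~\ref{sec:convex}. Section~\ref{sec:alg} presents and analyzes the algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists what remains open.

\subsubsection*{Notation and Definitions}

Bold letters denote vectors and matrices, and $\norm{\cdot}$ is the Euclidean or spectral norm. We write $\bg=\nabla f$, $\HH=\nabla^2f$, and
\[
\cS_t\triangleq\{\xx\in\real^d\mid\norm{\bg(\xx)}<t\}.
\]
A \emph{component} is a connected component. The Krylov subspace of degree $k$ is $\cK_k(\bA,\bb)=\mathrm{Span}\{\bb,\bA\bb,\dots,\bA^{k-1}\bb\}$. A non-zero $\rr$ with $\ip{\rr,\bA\rr}\le0$ is a non-positive curvature (NPC) direction for $\bA$. An \emph{operation} is one evaluation of the pair $(f,\bg)$ or one Hessian-vector product. In theorems and proofs, $\bigO(\cdot)$ hides only absolute constants.

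\begin{definition}[Benign Saddle Property]\label{def:benign}
Let $\iota,\mu>0$, and let $\vs:[0,\iota]\to[0,\mu)$ be non-decreasing, with $\vs(t)/t^2$ non-increasing. We say that $f$ has the $(\iota,\mu,\vs)$-benign saddle property if every $\xx\in\cS_\iota$ satisfies one of
\[
\textup{(i)}\ \ \lmin(\HH(\xx))\le-\mu,\qquad\qquad\textup{(ii)}\ \ \lmin(\HH(\xx))\ge-\vs(\norm{\bg(\xx)}).
\]
\end{definition}

A constant $\vs$ gives exactly \cite[Assumption 6]{LR}. Put $\bar\vs\triangleq\vs(\iota)$. On $\cS_\iota$, the continuous function $\lmin(\HH)$ avoids the interval $(-\mu,-\bar\vs)$. Hence each component of $\cS_\iota$ satisfies (i) throughout or (ii) throughout. We call it a \emph{saddle region} in the first case and a \emph{basin} in the second.

\subsubsection*{Complexity Under Curvature and Landscape Assumptions}

Let $L$ be a Lipschitz constant of $\bg$ and $\Delta$ a bound on the initial gap in $f$. For convex $f$, the optimal deterministic cost of an $\eps$-stationary point is of order $\sqrt{L\Delta}/\eps$ \cite{CDHS21,KF,LPR}. If $\HH\succeq-\vs\eye$ on all of $\real^d$, accelerated proximal methods pay an additional $\Delta\sqrt{L\vs}/\eps^2$ \cite{CDHS18,LOZ}, which is optimal for linear-span methods \cite{ZG}. These analyses use the curvature bound along straight segments, regardless of the size of the gradient on them.

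Under the strict saddle property and related non-degeneracy conditions, the dependence on $\eps$ is logarithmic or better \cite{Jin,GR,DJSB}. The reason is a positive lower bound on the curvature near minimizers, which the benign saddle property does not provide. Uniform non-degeneracy on all of $\real^d$, without a Lipschitz Hessian, is studied in \cite{SZZ}. For MINRES-based methods, NPC detection is analyzed in \cite{LRminres}, and asymptotic saddle avoidance in \cite{ZLOM}. We know of no earlier proof of the convex rate for benign saddle functions.

\section{Hidden Convexity: The Geometry of a Basin}\label{sec:convex}

Throughout this section, $f$ is twice continuously differentiable and $\norm{\HH}\le L$ on $\real^d$.

\subsection{Inverting the Gradient}

In a basin, $\HH$ may be singular and $\bg$ need not be injective. Adding a small quadratic to $f$ removes this difficulty. The next lemma combines two classical tools, the continuation argument behind Hadamard's global inversion theorem \cite[Section 5.3]{OR} and the Legendre transform. What matters is that the radius $r$ does not shrink with the weight $\sigma$ of the quadratic.

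\begin{lemma}\label{lem:chart}
Let $\cC$ be a component of $\cS_t$, and suppose that $\HH\succeq-(\sigma/2)\eye$ on $\cC$ for some $\sigma>0$. Let $\phi$ be the sum of $f$ and a quadratic with Hessian $\sigma\eye$. Fix $\zz\in\cC$ and $0<r\le t-\norm{\bg(\zz)}$. Let $\cB$ be the open ball of radius $r$ about $\nabla\phi(\zz)$, and let $\cU$ be the component of $(\nabla\phi)^{-1}(\cB)$ that contains $\zz$.
\begin{enumerate}[label={\bfseries(\roman*)}]
\item We have $\cU\subseteq\cC$, and $\nabla\phi:\cU\to\cB$ has a continuously differentiable, $(2/\sigma)$-Lipschitz inverse $X$.
\item We have $X=\nabla\psi$, where $\psi(\qq)\triangleq\ip{\qq,X(\qq)}-\phi(X(\qq))$.
\item For all $\xx,\yy\in\cU$,
\begin{equation}\label{eq:interp}
\phi(\yy)\ge\phi(\xx)+\ip{\nabla\phi(\xx),\yy-\xx}+\frac{\norm{\nabla\phi(\yy)-\nabla\phi(\xx)}^2}{2(L+\sigma)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
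On $\cC$ we have $\nabla^2\phi\succeq(\sigma/2)\eye$, so $\nabla\phi$ is a local diffeomorphism there. Call a continuous map $X$ from an open subset of $\real^d$ into $\cC$ a \emph{branch} if $\nabla\phi(X(\qq))=\qq$. By local injectivity, two branches on a connected set coincide if they agree at one point. Every branch is continuously differentiable, with
\[
DX=(\HH+\sigma\eye)^{-1},\qquad D(\bg\circ X)=\HH(\HH+\sigma\eye)^{-1},
\]
where $\HH$ is evaluated at $X(\qq)$. The eigenvalues of $\HH$ are at least $-\sigma/2$, so these matrices have norms at most $2/\sigma$ and $1$.

Let $\cB'$ be the largest open ball about $\nabla\phi(\zz)$, of radius $r'\le r$, that carries a branch $X$ sending the center to $\zz$. We have $r'>0$. Suppose that $r'<r$. Since $X$ is Lipschitz, it extends continuously to the closure of $\cB'$, where $\norm{\bg\circ X}\le\norm{\bg(\zz)}+r'<t$. The extension therefore takes values in $\cC$. By the inverse function theorem, each boundary point of $\cB'$ is the center of a small ball carrying a branch that agrees with $X$ inside $\cB'$. If two of these balls overlap, their intersection is convex and meets $\cB'$, so their branches agree on it. By compactness, $X$ extends to a larger ball, a contradiction. Hence $\cB'=\cB$.

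The set $X(\cB)$ is open and connected. It is also relatively closed in $(\nabla\phi)^{-1}(\cB)$, where it is the set of fixed points of $X\circ\nabla\phi$. Thus $X(\cB)=\cU$, which proves (i). The chain rule gives (ii).

Finally, $\nabla^2\psi=DX\succeq\eye/(L+\sigma)$ on the convex set $\cB$. For $\pp=\nabla\phi(\xx)$ and $\qq=\nabla\phi(\yy)$, it follows that
\[
\psi(\pp)\ge\psi(\qq)+\ip{\yy,\pp-\qq}+\frac{\norm{\pp-\qq}^2}{2(L+\sigma)}.
\]
Substituting the definition of $\psi$ gives \eqref{eq:interp}.
\end{proof}

\subsection{Convexity Across a Basin}

\begin{theorem}[Hidden Convexity]\label{thm:convex}
Suppose that $f$ is bounded below and that $\HH\succeq\zero$ on a component $\cC$ of $\cS_\iota$. Then
\begin{equation}\label{eq:hidden}
f(\yy)\ge f(\xx)+\ip{\bg(\xx),\yy-\xx}+\frac{1}{2L}\norm{\bg(\yy)-\bg(\xx)}^2\qquad\text{for all }\xx,\yy\in\cC.
\end{equation}
Moreover, $f$ agrees on $\cC$ with a convex function $\hat f:\real^d\to\real$ whose gradient is $L$-Lipschitz.
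\end{theorem}

\begin{proof}
Join $\xx$ to $\yy$ by a path in $\cC$, and let $\iota'<\iota$ be the largest gradient norm on it. Follow the gradient flow of $f$ from $\xx$. In $\cC$, the time derivative of $\norm{\bg}^2$ is $-2\ip{\bg,\HH\bg}\le0$, so the flow never leaves $\cC$. The time integral of $\norm{\bg}^2$ is finite because $f$ is bounded below. Hence the flow reaches a point $\zz$ with $\norm{\bg(\zz)}<(\iota-\iota')/3$.

We now have a compact path through $\zz$, $\xx$ and $\yy$ on which $\norm{\bg}\le\iota'$. Put $\phi=f+\sigma\norm{\cdot-\zz}^2/2$. For all small $\sigma>0$, every point $\ww$ of this path satisfies
\[
\norm{\nabla\phi(\ww)-\nabla\phi(\zz)}\le\iota'+\norm{\bg(\zz)}+\sigma\norm{\ww-\zz}<\iota-\norm{\bg(\zz)}.
\]
So the path lies in the set $\cU$ of Lemma~\ref{lem:chart} with $t=\iota$ and $r=\iota-\norm{\bg(\zz)}$. Letting $\sigma\to0$ in \eqref{eq:interp} gives \eqref{eq:hidden}.

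The extension is the usual one from smooth convex interpolation \cite{THG}. Define
\[
h(\uu)=\sup_{\xx\in\cC}\Big\{f(\xx)+\ip{\bg(\xx),\uu-\xx}+\frac{\norm{\bg(\xx)}^2}{2L}\Big\},\qquad
\hat f(\yy)=\min_{\uu}\Big\{h(\uu)+\frac L2\norm{\uu-\yy}^2\Big\}.
\]
For $\yy\in\cC$ and $\uu=\yy-\bg(\yy)/L$, inequality \eqref{eq:hidden} says that the supremum is attained at $\xx=\yy$. Thus $h$ is finite, convex and $\iota$-Lipschitz, and its Moreau envelope $\hat f$ is convex with $L$-Lipschitz gradient. Also $\bg(\yy)\in\partial h(\uu)$, so this $\uu$ attains the minimum and $\hat f(\yy)=f(\yy)$.
\end{proof}

\begin{example}
For $f_0(\xx)=\log\cosh x_1+\log\cosh x_2$, the set $\cS_1$ is a star with four thin unbounded arms along the axes. Add a smooth ripple with compact support in $\{\norm{\nabla f_0}>1.2\}$ and gradient norm at most $0.1$. This changes neither $\cS_1$ nor the function on it. For large $a$, the ripple can make the function strictly concave on part of the segment from $(a,0)$ to $(0,a)$. So \eqref{eq:hidden} cannot be proved by integrating the Hessian along that segment.
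\end{example}

\section{Algorithms and Convergence Analysis}\label{sec:alg}

Our algorithms share an outer loop, which uses MINRES to leave saddle regions and to recognize basins. They differ in the routine applied inside a basin.

\subsection{Blanket Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is twice continuously differentiable, $\norm{\HH}\le L$ on $\real^d$, and the initial point satisfies $f(\xx_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Benign Saddles]\label{as:benign}
The function $f$ has the $(\iota,\mu,\vs)$-benign saddle property with $\mu\le L$. There is $\LH>0$ such that $\norm{\HH(\yy)-\HH(\xx)}\le\LH\norm{\yy-\xx}$ for all $\xx$ in saddle regions and all $\yy\in\real^d$.
\end{assumption}

Assumption~\ref{as:benign} remains true when $\iota$ is decreased, so we take $\iota^2\le L\Delta$. We put $\tau\triangleq\iota/10$ and consider tolerances $0<\eps\le\tau$.

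\begin{remark}
We do not use the Krylov regularity condition of \cite[Assumption 3]{LR}, because for functions that are bounded below it excludes strict saddle points. At the first Krylov step, it says that the quotient $\ip{\bg,\HH\bg}/\norm{\bg}^2$ never lies in a fixed interval $(0,\sigma)$. If the quotient were non-positive somewhere, continuity would keep it non-positive along the gradient flow from that point. Then $\norm{\bg}$ would not decrease along the flow, and $f$ would be unbounded below. So the quotient is positive wherever $\bg\ne\zero$, which fails near a stationary point with a negative Hessian eigenvalue.
\end{remark}

\subsection{Reaching a Basin}

Given a failure probability $0<\delta<1$, define
\begin{equation}\label{eq:KT}
K\triangleq1+\frac{200L\Delta}{\iota^2}+\frac{12\LH^2\Delta}{\mu^3},\qquad
T\triangleq\left\lceil1+2\sqrt{\frac{L}{\mu-\bar\vs}}\,\log\frac{2K\sqrt d}{\delta}\right\rceil.
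\end{equation}
Neither depends on $\eps$. The curvature test in Algorithm~\ref{alg:outer} follows \cite{LR,ROW}. Since the basin routines never leave their basin, the test need not be repeated after they are called.

\begin{algorithm}[htbp]
\caption{Outer Loop}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $\xx=\xx_0$, \ \texttt{certified} $=$ false
\LOOP
\IF{$\norm{\bg(\xx)}>\tau$}
\STATE $\xx\leftarrow\xx-\bg(\xx)/L$, \ \texttt{certified} $=$ false
\ELSIF{not \texttt{certified}}
\STATE Run at most $T$ iterations of MINRES on $\HH(\xx)+\frac{\mu+\bar\vs}{2}\eye$, with a right-hand side drawn uniformly from the unit sphere
\IF{an NPC direction $\rr$ is detected}
\STATE $\xx\leftarrow\xx+(\mu/\LH)\dd$, where $\dd=\pm\rr/\norm{\rr}$ satisfies $\ip{\bg(\xx),\dd}\le0$
\ELSE
\STATE \texttt{certified} $=$ true
\ENDIF
\ELSIF{$\norm{\bg(\xx)}\le\eps$}
\RETURN $\xx$
\ELSE
\STATE $\xx\leftarrow\textsc{Basin}(\xx)$
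\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Let Assumptions~\ref{as:smooth} and~\ref{as:benign} hold. Suppose that \textsc{Basin} maps every point $\zz$ of a basin with $\eps<\norm{\bg(\zz)}\le\tau$ to a point of the same basin, without increasing $f$. Then, with probability at least $1-\delta$, the flag is true only at points of basins, $f$ never increases, and the gradient steps, tests and NPC steps use $\bigO(KT)$ operations in total.
\end{lemma}

\begin{proof}
We use two published facts. First, MINRES detects an NPC direction within $T$ iterations whenever its Krylov subspace of degree $T$ contains one \cite[Theorem 3.3]{LRminres}. Second, let $\bA\succ\zero$, let $\bb$ be uniform on the unit sphere, and let $0<\nu<1$. Then $\cK_T(\bA,\bb)$ contains a vector with Rayleigh quotient at least $(1-\nu)\lambda_{\max}(\bA)$, except with probability at most $1.648\sqrt d\,e^{-\sqrt\nu(2T-1)}$ \cite[Theorem 4.2]{KW}.

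Take $\bA=2L\eye-\HH(\xx)$ and $\nu=(\mu-\bar\vs)/(6L)$. Krylov subspaces are unchanged by shifting or negating the matrix. So a test in a saddle region fails to detect an NPC direction with probability at most $\delta/K$. In a basin the tested matrix is positive definite, and nothing is detected.

An NPC step is therefore taken only in a saddle region, and it has $\ip{\dd,\HH\dd}\le-\mu/2$. With $\alpha=\mu/\LH$, it lowers $f$ by at least $\mu\alpha^2/4-\LH\alpha^3/6=\mu^3/(12\LH^2)$. A gradient step lowers $f$ by at least $\iota^2/(200L)$. Every test after the first is immediately preceded by one of these steps. As long as no test has failed, there are thus at most $K-1$ such steps and at most $K$ tests. A union bound completes the proof.
\end{proof}

\subsection{Constant Curvature Bound}

Let $\vs$ be constant, as in \cite{LR}. Algorithm~\ref{alg:basin} is an accelerated method for reducing the gradient norm, of the kind introduced by Kim and Fessler \cite{KF} and by Lee, Park and Ryu \cite{LPR}. We stop it once $f$ has dropped by a fixed multiple of $\iota^2/L$. Until then its momentum is too small to carry it out of the set on which Lemma~\ref{lem:chart} applies.

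\begin{algorithm}[htbp]
\caption{$\textsc{Basin}(\zz)$ for Constant $\vs$}\label{alg:basin}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $\zz$ and an integer $N\ge1$
\STATE $\sigma=2L/N^2$, \ $\hat L=3L$, \ $\phi=f+\sigma\norm{\cdot-\zz}^2/2$, \ $\xx_0=\zz$
\STATE $\theta_N=1$, and $\theta_{k-1}=(\theta_k^2+\theta_k+1)^{1/2}$, $\beta_k=\theta_k/(\theta_{k-1}+1)$ for $k=N,\dots,1$
\FOR{$k=0,1,\dots,N$}
\STATE $\pp_k=\nabla\phi(\xx_k)$, \ $\yy_k=\xx_k-\pp_k/\hat L$, \ $F_k=\phi(\xx_k)-\norm{\pp_k}^2/(2\hat L)$
\STATE $\vv_k=\yy_k-\yy_{k-1}$ if $k\ge1$, and $\vv_0=\zero$
\STATE \textbf{if} $k=N$ or $F_0-F_k\ge\tau^2/(2\hat L)$ \textbf{then return} $\yy_k$
\STATE $\xx_{k+1}=\yy_k+\beta_{k+1}\vv_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:basin}
Let $\zz$ lie in a basin, with $\norm{\bg(\zz)}\le\tau$, and let $N^2\vs\le L$. The output $\yy$ of Algorithm~\ref{alg:basin} lies in the same basin, and
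\[
f(\zz)-f(\yy)\ge\frac{\min\{\iota^2,\;N^2\norm{\bg(\yy)}^2\}}{600L}.
\]
\end{lemma}

\begin{proof}
Since $\vs\le\sigma/2$, Lemma~\ref{lem:chart} applies with $t=\iota$ and $r=9\tau$. Note that $L+\sigma\le\hat L$. For $\xx_i,\xx_j\in\cU$, inequality \eqref{eq:interp} therefore gives
\begin{equation}\label{eq:F}
F_i-F_j\le\ip{\pp_i,\yy_i-\yy_j}.
\end{equation}
The updates also give
\begin{equation}\label{eq:p}
\pp_k=\hat L(\beta_k\vv_{k-1}-\vv_k),\qquad 0<\beta_k<1,\qquad k\ge1.
\end{equation}

\emph{The iterates stay in $\cU$.} Suppose that $\xx_0,\dots,\xx_k\in\cU$. For $1\le i\le k$, \eqref{eq:F} and \eqref{eq:p} imply
\[
F_i-F_{i-1}\le\ip{\pp_i,\vv_i}=\frac{\hat L}{2}\beta_i^2\norm{\vv_{i-1}}^2-\frac{\hat L}{2}\norm{\vv_i}^2-\frac{\norm{\pp_i}^2}{2\hat L}.
\]
Summing over $i$, we obtain for $k\ge1$
\begin{equation}\label{eq:energy}
\hat L^2\norm{\vv_k}^2+\norm{\pp_k}^2\le2\hat L(F_0-F_k).
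\end{equation}
If the algorithm does not stop at step $k$, then $\norm{\pp_k}\le\tau$ and $\hat L\norm{\vv_k}\le\tau$. For $k=0$ these bounds hold by assumption. Hence $\norm{\xx_{k+1}-\xx_k}\le2\tau/\hat L$. It follows that $\norm{\nabla\phi}\le3\tau$ on the segment $[\xx_k,\xx_{k+1}]$, and then $\norm{\nabla\phi}\le6\tau$ on $[\xx_{k+1},\yy_{k+1}]$. On both segments $\norm{\nabla\phi-\nabla\phi(\zz)}\le7\tau<r$, so $\xx_{k+1},\yy_{k+1}\in\cU$. By induction, the output lies in $\cU$, and hence in the basin.

\emph{Early return.} Let $\yy=\yy_k$ be the output, and put $D=f(\zz)-f(\yy)$. Since $\phi(\yy_k)\le F_k$ and $F_0\le f(\zz)$,
\begin{equation}\label{eq:D}
D\ge(F_0-F_k)+\frac\sigma2\norm{\yy-\zz}^2,
\end{equation}
and $F_0-F_k\ge0$ by \eqref{eq:energy}. If $k<N$, then $D\ge\tau^2/(2\hat L)=\iota^2/(600L)$.

\emph{Return at $k=N$.} Put $a_1=1$, $c_k=a_k/\theta_k$ and $a_{k+1}=a_k+c_k$. Then $c_{k-1}=\beta_kc_k$ for $k\ge2$, so \eqref{eq:p} gives $\sum_{1\le i<k}c_i\pp_i=-\hat Lc_k\beta_k\vv_{k-1}$. Add the inequalities \eqref{eq:F} for the pairs $(k,k-1)$ with weights $a_k$ and for the pairs $(k,N)$ with weights $c_k$, over $1\le k\le N$. The left-hand sides sum to $F_N-F_0$, and so
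\[
F_N-F_0\le\sum_{k=1}^N\Big\langle a_k\pp_k-\sum_{1\le i<k}c_i\pp_i,\;\vv_k\Big\rangle
=\hat L\sum_{k=1}^N\Big(a_{k+1}\beta_k\ip{\vv_{k-1},\vv_k}-a_k\norm{\vv_k}^2\Big).
\]
Substitute $2\beta_k\ip{\vv_{k-1},\vv_k}=\beta_k^2\norm{\vv_{k-1}}^2+\norm{\vv_k}^2-\norm{\pp_k}^2/\hat L^2$. For $1\le k<N$, the coefficient of $\hat L\norm{\vv_k}^2/2$ becomes
\[
a_{k+1}+a_{k+2}\beta_{k+1}^2-2a_k=a_k\left(\frac{\theta_k+1}{\theta_k}+\frac{\theta_{k+1}^2+\theta_{k+1}}{\theta_k(\theta_k+1)}-2\right)=0,
\]
and for $k=N$ it is $a_{N+1}-2a_N=0$. The remaining terms give $a_{N+1}\norm{\pp_N}^2\le2\hat L(F_0-F_N)$.

Since $\theta_k\ge1$, we have $\theta_k+1/2\le\theta_{k-1}\le\theta_k+3/4$.\ With $\omega_k=\theta_k^2+4\theta_k$, the upper bound gives $(1+1/\theta_k)\omega_k\ge\omega_{k-1}$. The lower bound then gives $a_{N+1}\ge\omega_0/\omega_N\ge N^2/20$. By \eqref{eq:D}, $\norm{\pp_N}^2\le120LD/N^2$ and $\sigma\norm{\yy-\zz}\le2\sqrt{LD}/N$. Therefore
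\[
\norm{\bg(\yy)}\le2\norm{\pp_N}+\sigma\norm{\yy-\zz}\le24\sqrt{LD}/N,
\]
and the claim follows because $24^2<600$.
\end{proof}

\begin{theorem}[Operation Complexity for Constant $\vs$]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:benign} hold with constant $\vs$. Run Algorithm~\ref{alg:outer} with Algorithm~\ref{alg:basin} and $N=\lfloor\min\{\iota/\eps,\sqrt{L/\vs}\}\rfloor$, where $L/0=\infty$. With probability at least $1-\delta$, it returns $\xx$ with $\norm{\bg(\xx)}\le\eps$ and $\HH(\xx)\succeq-\vs\eye$ after
\[
\bigO\left(\frac{L\Delta}{\iota\,\eps}+\frac{\Delta\sqrt{L\vs}}{\eps^2}+KT\right)
\]
operations, where $K$ and $T$ are given by \eqref{eq:KT}.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basin} verifies the hypothesis of Lemma~\ref{lem:outer}, and we work on the event given there. A call to \textsc{Basin} whose output has gradient norm at most $\eps$ is followed by termination. Since $N\eps\le\iota$, every other call lowers $f$ by at least $N^2\eps^2/(600L)$. Each call costs $\bigO(N)$ operations, so together they cost $\bigO(N+L\Delta/(N\eps^2))$. The bound follows from $N\le\iota/\eps\le L\Delta/(\iota\eps)$ and $1/N\le2\max\{\eps/\iota,\sqrt{\vs/L}\}$. The output lies in a basin, which gives the bound on its Hessian.
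\end{proof}

\subsection{Gradient-dependent Curvature Bound}

We now let $\vs$ vary. For example, let $f=h\circ\mathbf{c}$, where $h$ is smooth and convex and the Jacobian $\mathbf{J}$ of the smooth map $\mathbf{c}$ is $L_{\mathbf J}$-Lipschitz, with $\mathbf{J}\mathbf{J}^{\intercal}\succeq s^2\eye$. Then $\HH\succeq-L_{\mathbf J}\norm{\nabla h}\eye\succeq-(L_{\mathbf J}/s)\norm{\bg}\eye$, so $\vs(t)$ is proportional to $t$. The logarithm of a smooth positive convex function has $\vs(t)=t^2$.

One would like to pay only for $\vs(\eps)$. However, the gradient norms along Algorithm~\ref{alg:basin} can be far larger than $\eps$, and more negative curvature is permitted at such points. We therefore nest accelerated proximal point methods in the style of \cite{Guler,LMH}. Deeper levels see larger gradients, and they carry enough regularization to offset the additional curvature.

\paragraph{Parameters.} Put
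\[
E=\min\Big\{\frac{\iota^2}{L},\frac{\eps^2}{\vs(\eps)}\Big\},\quad
\ell=10+\log\frac{LE}{\eps^2},\quad b=e^{\sqrt{\ell\log\ell}},\quad
\bar J=\Big\lceil\frac{\ell}{\log b}\Big\rceil,\quad W=72\,b^4\,512^{\bar J}.
\]
Then $\ell\ge10$ and $b>100$, and Definition~\ref{def:benign} gives $\vs(t)\le t^2/E$ for $\eps\le t\le\iota$.

Let $\zz$ lie in a basin $\cC$, with $\eta\triangleq\norm{\bg(\zz)}\in(\eps,\tau]$. For $j\ge0$, define
\[
\sigma_j=\Big(\frac{b^2}{2}\Big)^j\frac{W\eta^2}{E},\qquad G_j=(16b)^j\eta,\qquad
e_j=\frac{\eta}{100\,(20b)^j}\sqrt{\frac{\sigma_0}{2L}},\qquad t_j=6b^2G_j.
\]
Let $J$ be the least index with $\sigma_J\ge2L$. Since $\sigma_0\ge\eps^2/E$ and $b^2/2\ge b$, we have $J\le\bar J$. If $J=0$, the basin routine returns $\zz-\bg(\zz)/L$. Otherwise it returns $\textsc{Solve}_0(\zz,\sigma_0\zz)$, as defined in Algorithm~\ref{alg:solve}.

Suppose that $J\ge1$. For $j\le J$ we have $e_j\le G_j$ and $G_j^2/\sigma_j=512^jE/W\le E/(72b^4)$. Moreover, $\sigma_j<2L$ for $j<J$, and $\sigma_J<b^2L$. With $EL\le\iota^2$, these facts give
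\begin{equation}\label{eq:levels}
\eps\le t_j\le\iota\quad\text{and}\quad\vs(t_j)\le\sigma_j/2\quad(j<J),\qquad\qquad2G_J<\iota.
\end{equation}

\begin{algorithm}[htbp]
\caption{$\textsc{Solve}_j(\ww,\pp)$, for the Residual $R(\xx)=\bg(\xx)+\sigma_j\xx-\pp$}\label{alg:solve}
\begin{algorithmic}[1]
\IF{$j=J$}
\STATE From $\xx=\ww$, repeat $\xx\leftarrow\xx-R(\xx)/\sigma_J$ until $\norm{R(\xx)}\le e_J$, and \textbf{return} $\xx$
\ENDIF
\STATE $\xx_{-1}=\ww$, \ $\yy_0=\uu_0=\bg(\ww)+\sigma_{j+1}\ww$, \ $n=\lceil2b\log(10bG_j/e_j)\rceil$
\FOR{$k=0,1,\dots,n$}
\STATE $\qq_k=(b\yy_k+\uu_k)/(b+1)$, \quad $\xx_k=\textsc{Solve}_{j+1}(\xx_{k-1},\qq_k)$
\STATE $\yy_{k+1}=\qq_k-R(\xx_k)$, \quad $\uu_{k+1}=(1-1/b)\uu_k+\qq_k/b-bR(\xx_k)$
\ENDFOR
\RETURN $\xx_n$
\end{algorithmic}
\end{algorithm}

The equation $R(\xx)=\zero$ may have several solutions. The path in the next lemma ensures that each level follows the solution that the level above it needs.

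\begin{lemma}\label{lem:solve}
Let $0\le j\le J$ and $\ww\in\cC$, with $\norm{\bg(\ww)}\le G_j$ and $\norm{R(\ww)}\le G_j$. Then $\textsc{Solve}_j(\ww,\pp)$ returns $\xx$ with $\norm{R(\xx)}\le e_j$, and $\xx$ is joined to $\ww$ by a path in $\cC$ on which $\norm{R}\le G_j$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. For $j=J$ and $0\le s\le1$, the bound $\sigma_J\ge2L$ gives
\[
\norm{R(\xx-sR(\xx)/\sigma_J)}\le(1-s/2)\norm{R(\xx)}.
\]
So each step halves the residual, and the polygon through the iterates has length at most $2G_J/\sigma_J$. On it, $\norm{R}\le G_J$ and $\norm{\bg}\le2G_J<\iota$, as required.

\emph{A convex problem in gradient coordinates.} Let $j<J$, and write $G=G_j$ and $e=e_{j+1}\le G/(20b)$. By \eqref{eq:levels}, the component of $\cS_{t_j}$ containing $\ww$ lies in $\cC$, and $\HH\succeq-(\sigma_j/2)\eye$ on it. Apply Lemma~\ref{lem:chart} at $\ww$, with $\phi=f+\sigma_{j+1}\norm{\cdot}^2/2$ and $r=5b^2G$. The ball $\cB$ is centered at $\yy_0$. On $\cB$, define
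\[
Q(\qq)=\tfrac12\norm{\qq}^2-(\sigma_{j+1}-\sigma_j)\psi(\qq)-\ip{\pp,\qq}.
\]
Then
\[
\nabla Q=R\circ X,\qquad b^{-2}\eye\preceq\nabla^2Q=(\HH+\sigma_j\eye)(\HH+\sigma_{j+1}\eye)^{-1}\preceq\eye.
\]
Since $\norm{\nabla Q(\yy_0)}\le G$, the function $Q$ has a minimizer $\qq^\star$ within $b^2G$ of $\yy_0$. Subtracting a constant, we may assume $Q(\qq^\star)=0$. Let $\cD\subset\cB$ be the closed ball of radius $3b^2G$ about $\qq^\star$. A unit gradient step maps $\cD$ into itself, so $\norm{\nabla Q}^2\le2Q$ on $\cD$. In particular, $\sqrt Q$ is $2^{-1/2}$-Lipschitz there.

\emph{The inner calls are valid.} Put $V_k=Q(\yy_k)+\norm{\uu_k-\qq^\star}^2/(2b^2)$. We show by induction on $k$ that
\begin{gather}
\yy_k,\uu_k\in\cD,\qquad\sqrt{V_k}\le\Big(1-\frac1{2b}\Big)^kbG+2be\le2bG,\label{eq:ind1}\\
\xx_{k-1}\in\cU,\qquad\norm{\bg(\xx_{k-1})}\le16bG,\qquad\norm{\nabla\phi(\xx_{k-1})-\qq_k}\le16bG.\label{eq:ind2}
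\end{gather}
These hold at $k=0$, since strong convexity gives $V_0\le b^2G^2$. Assume them at $k$. By \eqref{eq:ind2}, the lemma applies to the call that produces $\xx_k$. Along the resulting path, $\nabla\phi$ stays within $16bG<b^2G$ of $\qq_k\in\cD$, and hence in $\cB$. Thus $\xx_k\in\cU$. Consequently $R(\xx_k)=\nabla Q(\nabla\phi(\xx_k))$, which is within $e$ of $\nabla Q(\qq_k)$.

Let $(\yy',\uu')$ be the update that uses $\nabla Q(\qq_k)$ in place of $R(\xx_k)$. This is a step of Nesterov's method \cite{Nes}, and it multiplies $V_k$ by at most $1-1/b$. Indeed, with $a=1/b$ and $\bxi=\nabla Q(\qq_k)$,
\begin{align*}
Q(\yy')&\le(1-a)\big[Q(\yy_k)+\ip{\bxi,\qq_k-\yy_k}\big]+a\ip{\bxi,\qq_k-\qq^\star}-\tfrac{a^3}{2}\norm{\qq_k-\qq^\star}^2-\tfrac12\norm{\bxi}^2,\\
\tfrac{a^2}{2}\norm{\uu'-\qq^\star}^2&\le\tfrac{a^2(1-a)}{2}\norm{\uu_k-\qq^\star}^2+\tfrac{a^3}{2}\norm{\qq_k-\qq^\star}^2-a\ip{\bxi,(1-a)\uu_k+a\qq_k-\qq^\star}+\tfrac12\norm{\bxi}^2,
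\end{align*}
and the inner products cancel in the sum. So $\yy'$ and $\uu'$ are within $2\sqrt2\,b^2G$ of $\qq^\star$. The actual iterates differ from them by at most $e$ and $be$, and hence lie in $\cD$. This perturbation changes the square root of the potential by at most $e$. Therefore $\sqrt{V_{k+1}}\le(1-1/(2b))\sqrt{V_k}+e$, which proves \eqref{eq:ind1} at $k+1$.

For $i\le k+1$, both $\yy_i$ and $\uu_i$ are within $b\sqrt{2V_i}$ of $\qq^\star$, so $\norm{\qq_i-\yy_i}\le3\sqrt{V_i}$. It follows that
\begin{equation}\label{eq:R}
\norm{R(\xx_k)}\le\sqrt{2V_k}+3\sqrt{V_k}+e\le4.5\sqrt{V_k}+e\le9bG+e.
\end{equation}
Hence $\norm{\nabla\phi(\xx_k)-\qq_{k+1}}\le e+\norm{R(\xx_k)}+6bG\le16bG$. Next,
\[
\bg(\xx_k)=\bg(\ww)+R(\xx_k)-R(\ww)-\sigma_j(\xx_k-\ww),
\]
and Lemma~\ref{lem:chart}(i) gives $\sigma_j\norm{\xx_k-\ww}\le2r\sigma_j/\sigma_{j+1}=20G$. So $\norm{\bg(\xx_k)}\le9bG+23G\le16bG$. This proves \eqref{eq:ind2} at $k+1$.

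\emph{The output.} By \eqref{eq:ind1}, \eqref{eq:R} and the choice of $n$, we have $\norm{R(\xx_n)}\le0.9e_j+e\le e_j$. Thus $\norm{\nabla Q}\le G$ at both $\yy_0$ and $\nabla\phi(\xx_n)$, and both points lie in $\cD$. The gradient flows of $Q$ from these points stay in $\cD$, converge to $\qq^\star$, and do not increase $\norm{\nabla Q}$. Join them at $\qq^\star$ and apply $X$ to obtain the required path.
\end{proof}

\begin{theorem}[Operation Complexity for Gradient-dependent $\vs$]\label{thm:profile}
Let Assumptions~\ref{as:smooth} and~\ref{as:benign} hold, and run Algorithm~\ref{alg:outer} with the basin routine above. With probability at least $1-\delta$, it returns $\xx$ with $\norm{\bg(\xx)}\le\eps$ and $\HH(\xx)\succeq-\vs(\eps)\eye$ after at most
\[
e^{\bigO(\sqrt{\ell\log\ell})}\left(\frac{L\Delta}{\iota\,\eps}+\frac{\Delta\sqrt{L\,\vs(\eps)}}{\eps^2}\right)+\bigO(KT)
\]
operations, where $\ell\le10+2\log(\iota/\eps)$. For $\vs(t)=\gamma t^p$ with $\gamma>0$ and $0\le p\le2$, this is $\eps^{-(2-p/2)-o(1)}$ as $\eps\to0$.
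\end{theorem}

\begin{proof}
Consider one call at $\zz$, with output $\xx$. If $J=0$, then $\norm{\bg}\le2\tau$ along the step, so $\xx\in\cC$. The decrease in $f$ is at least $\eta^2/(2L)\ge\eta^2/\sigma_0=E/W$.

Let $J\ge1$. The residual at level $0$ is the gradient of $\phi=f+\sigma_0\norm{\cdot-\zz}^2/2$. Apply Lemma~\ref{lem:chart} to this $\phi$, with $t=t_0$ and $r=3\eta$. The path in Lemma~\ref{lem:solve} shows that $\xx\in\cU\subseteq\cC$. With $s=\sigma_0\norm{\xx-\zz}$, inequality \eqref{eq:interp} and the choice of $e_0$ give
\[
f(\zz)-f(\xx)\ge\frac{s^2-2e_0s}{2\sigma_0}+\frac{(\eta-e_0)^2}{6L}\ge\frac{(s-e_0)^2}{2\sigma_0}.
\]
In particular, Lemma~\ref{lem:outer} applies. Moreover, $\norm{\bg(\xx)}\le s+e_0$ and $e_0\le\eta/100$. So the call either halves the gradient norm or lowers $f$ by at least $(0.48\eta)^2/(2\sigma_0)\ge E/(9W)$.

At most $9W\Delta/E$ calls lower $f$ by $E/(9W)$. Any other call has $\eta^2<2LE$, halves the gradient norm, and is followed directly by another call or by termination. At most $\ell$ such calls can occur in a row. Since $E\le\Delta$, the total number of calls is $\bigO(\ell W\Delta/E)$.

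It remains to bound the cost of a call with $J\ge1$. We have $J\log b\le2\ell$, so $\log(10bG_j/e_j)=\bigO(\ell)$ at every level. The cost is thus at most $(C\ell)^{J+1}b^J$ for an absolute constant $C$, and
\[
b^{2J}=2^J\sigma_J/\sigma_0\le2^Jb^2LE/\eps^2.
\]
Since $J\le\bar J=\bigO(\sqrt{\ell/\log\ell})$, each of $b$, $W$, $2^J$ and $(C\ell)^{J+1}$ is $e^{\bigO(\sqrt{\ell\log\ell})}$. All calls together therefore cost $e^{\bigO(\sqrt{\ell\log\ell})}\Delta\sqrt{L/E}/\eps$, which is the stated bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Algorithm~\ref{alg:outer} is randomized, so we prove lower bounds for randomized algorithms. We take $\xx_0=\zero$ and count the output as a query. The hard instances have no saddle regions, so the condition on $\LH$ in Assumption~\ref{as:benign} is vacuous for them.

\subsection{Convex Quadratics}

The first bound shows that the rate $\eps^{-1}$ is optimal even if the Hessian is Lipschitz everywhere, as in \cite{LR}. It combines the quadratic of Carmon et al.\ \cite{CDHS21} with the reduction to block Krylov methods of Chewi et al.\ \cite{Chewi}.

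\begin{theorem}\label{thm:quad}
Let $n=\lfloor\sqrt{L\Delta}/(6\eps)\rfloor\ge2$. There is a dimension $d$ in which, for every randomized algorithm, some convex quadratic satisfying Assumption~\ref{as:smooth} has the following property. With probability at least $9/10$, the algorithm finds no point with $\norm{\bg}\le\eps$ in $n-1$ operations.
\end{theorem}

\begin{proof}
On $\real^n$, put $a=\sqrt{8n\Delta/L}$ and
\[
q(\xx)=\frac L8\Big(\frac{(x_1-a)^2}{n}+\sum_{i=2}^n(x_i-x_{i-1})^2\Big).
\]
Then $q(\zero)-\min q=\Delta$. The Hessian $\bT$ is tridiagonal with non-zero off-diagonal entries, and $\zero\preceq\bT\preceq L\eye$. For $w_i=n+i-1$ we have $\ip{\nabla q(\xx),\ww}=L(x_n-a)/4$ and $\norm{\ww}\le2n^{3/2}$. Hence
\begin{equation}\label{eq:chain}
x_n=0\quad\Longrightarrow\quad\norm{\nabla q(\xx)}\ge\sqrt{L\Delta/8}\,/n>2\eps.
\end{equation}

Let $\bA$ be the direct sum of $m$ copies of $\bT$, and let $\bb=(\nabla q(\zero),\zero,\dots,\zero)$. For a uniformly random orthogonal matrix $\bO$, define $f(\bO\uu)=\ip{\uu,\bA\uu}/2+\ip{\bb,\uu}$. Once $\bO\bb$ is revealed, each operation amounts to one product $\bO\bA\bO^{\intercal}\qq_k$ with a query $\qq_k$.

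Put $\cW_0=\mathrm{Span}\{\bb\}$, $\cW_k'=\cW_{k-1}+\mathrm{Span}\{\bO^{\intercal}\qq_k\}$ and $\cW_k=\cW_k'+\bA\cW_k'$. Sample $\bO$ gradually, fixing it only on $\cW_k$ after query $k$. This suffices to answer the query. Given the past, the component of $\bO^{\intercal}\qq_k$ orthogonal to $\cW_{k-1}$, if non-zero, has a uniformly random direction. We may generate that direction by projecting an independent standard Gaussian vector $\zz_k$. By induction, for $k\le n-1$,
\[
\bO^{\intercal}\qq_k\in\cK_{n-1}(\bA,\bb)+\sum_{i<n}\cK_{n-1}(\bA,\zz_i).
\]
Vectors in $\cK_{n-1}(\bA,\bb)$ are supported on the first $n-1$ coordinates. So $\bO^{\intercal}\bg(\qq_k)=\rr+\bxi$, where $\rr$ lies in the first copy of $\real^n$, $\norm{\rr}>2\eps$ by \eqref{eq:chain}, and $\bxi\in\mathcal Z\triangleq\sum_{i<n}\cK_n(\bA,\zz_i)$.

Let $m\to\infty$. The Gram matrix of the vectors $\bA^j\zz_i/\sqrt m$, $0\le j<n$, converges to a block diagonal matrix with blocks $(\mathrm{tr}\,\bT^{j+j'})_{j,j'}$. This limit is positive definite, because $\bT$ has $n$ distinct eigenvalues. The projections of the same vectors onto the first copy of $\real^n$ tend to zero. Thus the smallest angle between that copy and $\mathcal Z$ tends to $\pi/2$ in probability. For large $m$, with probability at least $9/10$, we have $\norm{\rr+\bxi}\ge\norm{\rr}/2>\eps$ at all these queries. Averaging over $\bO$ gives a fixed instance.
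\end{proof}

\subsection{Functions with Negative Curvature}

The second bound allows any \emph{local oracle}, meaning one whose answer at $\xx$ is the same for any two functions that agree near $\xx$. Such an oracle may return the whole Hessian. The construction chains together smoothed maxima of affine functions \cite{NY,GN} and hides them by a random rotation \cite{WS}. Reading each block through its last coordinates is an idea used by Zhou \cite{Zhou}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $0\le\vs_0\le L$, $0<\eps\le c\sqrt{L\Delta}$, and $d$ is large enough. For every randomized algorithm with a local oracle, there is a $C^\infty$ function $f$ satisfying Assumption~\ref{as:smooth} such that
\begin{enumerate}[label={\bfseries(\roman*)}]
\item $\HH\succeq-\vs_0\eye$ everywhere, and $\HH\succeq\zero$ wherever $\norm{\bg}\le\eps$;
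\item with probability at least $9/10$, each of the first $c\,(\sqrt{L\Delta}/\eps+\Delta\sqrt{L\vs_0}/\eps^2)$ queries has $\norm{\bg}>\eps$.
\end{enumerate}
\end{theorem}

With $\vs_0=\vs(\eps)$, part (i) implies Assumption~\ref{as:benign}, for every $\vs$ allowed by Definition~\ref{def:benign}.

\begin{proof}
\emph{Construction.} Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, with $\chi'\le5$. Let $c_\chi\ge100$ bound $|\chi''|$, and put $t=1/(6c_\chi)$. For integers $M,N\ge1$ and $\uu\in\real^{M\times2N}$, put $w_m=N^{-2}\sum_{i>N}u_{m,i}$ and $w_0=1$. Define
\[
h(\uu)=\sum_{m=1}^M\max\Big\{-3N\chi(w_{m-1}),\ \max_{1\le i\le2N}(-u_{m,i}-i)\Big\}.
\]
Then $h\ge-3MN$ and $h(\zero)=-1$. Every entry of every Clarke subgradient lies in $[-16,0]$, so $h$ is Lipschitz with constant $\Lambda=16\sqrt{2MN}$. Put $\rho=3c_\chi/N^2$. The $m$-th term becomes convex after adding $\rho/2$ times the squared norm of block $m-1$. So $h+\rho\norm{\cdot}^2/2$ is convex, that is, $h$ is $\rho$-weakly convex. If $M=1$, then $h$ is convex.

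Let $\bV$ be a uniformly random $d\times2MN$ matrix with orthonormal columns $\vv_{m,i}$. With $R=48\Lambda MN^2$, put
\[
\tilde h(\yy)=\max\{h(\bV^{\intercal}\yy),\ 2\Lambda(\norm{\yy}-R)\},\qquad
e(\xx)=\min_{\yy}\Big\{\tilde h(\yy)+\frac{\norm{\yy-\xx}^2}{2t}\Big\}.
\]
The second piece of $\tilde h$ is inactive for $\norm{\yy}<R/2$, and it is the only active piece for $\norm{\yy}>2R$. Since $t\rho\le1/2$, the minimizer $\yy(\xx)$ is unique and continuous in $\xx$. The envelope $e$ is $2\rho$-weakly convex, and its gradient $\nabla e(\xx)=(\xx-\yy(\xx))/t\in\partial\tilde h(\yy(\xx))$ is $(1/t)$-Lipschitz. Let $F$ be the convolution of $e$ with a smooth radial density supported in the ball of radius $r_0=t/(30\sqrt N)$. Then
\[
-\frac{1}{tN^2}\eye\preceq\nabla^2F\preceq\frac1t\eye,\qquad F(\zero)-\inf F\le3MN,
\]
and $\norm{\nabla F(\xx)-\nabla e(\xx')}\le1/(15\sqrt N)$ whenever $\norm{\xx'-\xx}\le r_0$.

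\emph{Gradient bound.} We claim that if some $w_m<1$ at $\uu=\bV^{\intercal}\yy$, then
\begin{equation}\label{eq:big}
\norm{\bxi}\ge\frac{1}{6\sqrt N}\qquad\text{for all }\bxi\in\partial\tilde h(\yy).
\end{equation}
Write
\begin{equation}\label{eq:xi}
\bxi=\theta\bV\bxi_1+2(1-\theta)\Lambda\,\yy/\norm{\yy},\qquad\bxi_1\in\partial h(\uu),\quad0\le\theta\le1,
\end{equation}
where the second term is absent if $\norm{\yy}<R/2$. If $\theta<1/2$, then $\norm{\bxi}\ge\Lambda/2$. Otherwise, take the first $m$ with $w_m<1$. Then $\chi(w_{m-1})=1$, and some $i>N$ has $u_{m,i}<N$. Hence the first piece of the $m$-th term is inactive, and every active index $i$ has $u_{m,i}<3N$. Let $\dd$ be the sum of the $\vv_{m,i}$ with $u_{m,i}<3N$. The entries of $\bxi_1$ are non-positive, so $\ip{\bV\bxi_1,\dd}\le-1$. Also $\ip{\yy,\dd}\le6N^2$. Therefore $\ip{\bxi,\dd}\le-1/2+12\Lambda N^2/R\le-1/4$, and $\norm{\dd}\le\sqrt{2N}$ gives \eqref{eq:big}.

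Suppose that $\norm{\nabla F(\xx)}\le1/(12\sqrt N)$. Then $\norm{\nabla e}<1/(6\sqrt N)$ near the closed ball of radius $r_0$ about $\xx$. By \eqref{eq:big}, all $w_m\ge1$ at the corresponding minimizers. Near each of them, $\tilde h$ equals the convex function obtained by replacing $\chi$ with $1$. So $e$ equals the envelope of that function near the ball, and $\nabla^2F(\xx)\succeq\zero$.

\emph{One stage per query.} Assign to the column $\vv_{m,i}$ the stage $(m-1)N+\min\{i,N\}$. For $k=(m-1)N+i$ with $1\le i\le N$, let $h_k$ keep only the first $m$ terms of $h$, and only the indices $1,\dots,i$ in the $m$-th term. Build $\tilde h_k$ and $F_k$ from $h_k$ as above. They involve only columns of stage at most $k$.

Call $\xx$ \emph{$k$-blind} if $\norm{\xx}>3R$, or if $|\ip{\vv,\xx}|\le1/20$ for all columns $\vv$ of stage at least $k$. We claim that then $F=F_k$ near $\xx$ and $\norm{\nabla F(\xx)}>1/(12\sqrt N)$. Let $\norm{\xx'-\xx}\le2r_0$ and $\yy=\yy(\xx')$. In the first case, $\norm{\yy}>2R$, so $\tilde h=\tilde h_k$ near $\yy$ and $\norm{\nabla e(\xx')}=2\Lambda$. In the second case, $\xx'=\yy+t\bxi$ and \eqref{eq:xi} give
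\[
|\ip{\vv,\yy}|\le|\ip{\vv,\xx'}|+16t<1/5
\]
for the same columns. The terms after the $m$-th then vanish near $\yy$, and in the $m$-th term the index $i$ strictly dominates all later indices. Again $\tilde h=\tilde h_k$ near $\yy$, and \eqref{eq:big} applies because $w_M<1$. In both cases, $\yy$ is a local minimizer of the strongly convex problem that defines the envelope of $\tilde h_k$ at $\xx'$. So the two envelopes agree at $\xx'$, and the claim follows.

Fix the random bits of the algorithm, and answer its $k$-th query $\xx_k$ using $F_k$. Then $\xx_k$ depends only on columns of stage below $k$. Given those, every other column is uniform on a unit sphere in a space of dimension at least $d-2MN$. By Chebyshev's inequality, some $\xx_k$ with $k\le MN$ fails to be $k$-blind with probability at most $2(MN)^2(60R)^2/(d-2MN)$. For large $d$ this is below $1/10$. Outside that event, the simulated run is the true run on $F$, and its first $MN$ queries have $\norm{\nabla F}>1/(12\sqrt N)$. Averaging gives a fixed $\bV$ for which this holds with probability at least $9/10$ over the bits.

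\emph{Scaling.} Put $f(\xx)=tLs^2F(\xx/s)$ with $s=12\eps\sqrt N/(tL)$. Then $-(L/N^2)\eye\preceq\HH\preceq L\eye$, and the threshold $1/(12\sqrt N)$ becomes $\eps$. The initial gap is at most $\Delta$ provided that
\[
MN^2\le S\triangleq\frac{tL\Delta}{432\,\eps^2}.
\]
For small $c$ we have $S\ge1$. The choice $M=1$, $N=\lfloor\sqrt S\rfloor$ gives a convex instance with $MN\ge\sqrt S/2$. If $\vs_0>0$ and $N=\lceil\sqrt{L/\vs_0}\rceil$ satisfies $N^2\le S$, then $M=\lfloor S/N^2\rfloor$ gives $MN\ge S\sqrt{\vs_0/L}/4$. When this second choice is unavailable, $S\sqrt{\vs_0/L}\le2\sqrt S$. Taking the better available choice proves the theorem.
\end{proof}

\begin{remark}[Extent of Optimality]\label{rem:opt}
Apart from the term $KT$, which is independent of $\eps$, Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of at most $\bigO(\sqrt{L\Delta}/\iota)$. They agree up to an absolute constant if $\iota^2$ is comparable to $L\Delta$, or if $\vs\ge L\eps^2/\iota^2$. Theorem~\ref{thm:profile} loses a further subpolynomial factor. The instances of Theorem~\ref{thm:lower} have no uniform bound on the Lipschitz constant of their Hessians. If such a bound is imposed everywhere, the term $\eps^{-1}$ remains necessary by Theorem~\ref{thm:quad}, but we make no optimality claim for the term involving $\vs$.
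\end{remark}

\section{Conclusions}\label{sec:conc}

Under the benign saddle property with $\vs=0$, the objective is a piece of a smooth convex function on each basin, and the optimal operation complexity has order $\eps^{-1}$. More generally, if negative curvature in the basins grows at most quadratically with the gradient norm, the optimal exponent is determined by its size at gradient norm $\eps$. Saddle regions add only a cost that is independent of the accuracy.

Two gaps remain: the factor $\sqrt{L\Delta}/\iota$ of Remark~\ref{rem:opt}, and the subpolynomial factor in Theorem~\ref{thm:profile}. Our algorithms use the problem constants, and we have not tested them numerically. They also take accelerated gradient steps inside a basin. Whether Newton-MR steps with a line search can attain the same rates is open.

\end{document}
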